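# Homotopy Initial Semantics: the Lambda Calculus is Aspherical

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lambda terms modulo $\beta\eta$ form the initial object of a category of monads on sets. We determine the initial object when sets are replaced by spaces, working with finitary monads modelled by simplicial clones.

For the untyped extensional calculus, this object is not discrete, but all its homotopy lies in dimension one. Each conversion class is a $K(\pi,1)$ with $\pi$ torsion-free. The class of a normalizable term is contractible, the class of $\Omega$ is a circle, and the class of an explicit closed term is a classifying space for Thompson's group $F$. No finite set of coherence laws turns this object into the usual calculus.

The statements on asphericity, torsion and normalizable terms hold more generally. We prove them for typed lambda calculi with possibly recursive function types and orthogonal rewrite rules, provided the left-hand sides are first-order and match arguments only at non-function types. Termination is not assumed.

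## 1 Introduction

An initiality theorem says that a language has exactly one interpretation in each of its models. Ahrens and Zsidó [AZ] prove such a theorem for every typed binding signature. Their models are monads on families of sets, implemented as families of Coq types, and their closing section turns to languages with reductions. For the untyped calculus modulo $\beta\eta$, the corresponding theorem is due to Hirschowitz and Maggesi [HM]: it is the initial monad $R$ with an isomorphism of modules between $R$ and its derivative.

Types can also be read as spaces. A reduction is then a path, and a model may distinguish two conversions between the same terms, two homotopies between those conversions, and so on. The initial model records the distinctions that syntax can express. When all terms normalize, one expects no such distinctions. We determine what happens when they do not.

### 1.1 Conversions as Paths

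Let $R$ assign to each $n$ a space $R(n)$ of terms in $n$ variables, with substitution and a binary application. Call $R$ *exponential* if every map

$$R(n)\to R(n+1),\qquad M\mapsto M\,x_{n+1}$$

is a weak equivalence. For discrete $R$, this is the condition of [HM]. Let $\Lambda$ be the initial exponential $R$.

The $\beta$-step from $\Omega=(\lambda x.xx)(\lambda x.xx)$ to itself gives a loop in $\Lambda$. The same step inside $(\lambda x.y)\Omega$ gives a trivial loop, because the argument can be erased. Several redexes in one term give cells of higher dimension, and these dimensions are unbounded.

We prove that nevertheless

$$\pi_k\Lambda(n)=0\qquad\text{for all }k\ge2\text{ and all base points.}$$

Thus two parallel conversions may differ, but if they agree, they agree in an essentially unique way.

### 1.2 Overview of the paper

Our main result, Thm. 4.6, applies to the *orthogonal languages* of Def. 4.2. These have function types satisfying $\beta$ and $\eta$. They may also have left-linear, non-overlapping rules whose left-hand sides are first-order and match arguments only at non-function types. Examples are the untyped calculus with or without extensionality, PCF and combinatory logic.

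The theorem gives an explicit initial representation in spaces. Its components are aspherical with torsion-free fundamental groups, and those containing a normal form are contractible. Thms. 6.1 and 6.2 show that for the untyped extensional calculus the fundamental groups can be nontrivial, and that finitely many coherence laws cannot remove them.

The proof has two parts. First, terms with coloured redexes form a simplicial clone. We prove it initial by cutting each abstraction into a skeleton and its maximal free subterms.

Second, contracting all redexes of a term defines a self-equivalence $G$ of this space. In the presence of $\eta$, residuals do not preserve unions of sets of redexes (Rem. 5.3), so the usual residual theory does not apply. However, $G$ preserves *intersections*. After inverting $G$ and reversing all edges, we obtain a structure of Garside type, and this is aspherical.

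### 1.3 Related Work

**Initial semantics.** We follow the approach of [HM, AZ], which is closely related to that of Fiore, Plotkin and Turi [FPT]. Equations are treated in [AHLM], and reductions as preorders in [Ah]. The models in those works do not distinguish parallel conversions.

**Coherence.** Fiore and Saville [FS] prove coherence for cartesian closed bicategories. Uemura [U] proves that the initial model of an $\infty$-type theory with function types and natural numbers is discrete. Both proofs use normalization. The rewriting methods of Squier, Otto and Kobayashi [SOK] and of Kraus and von Raumer [KR] use termination. These methods do not cover the untyped calculus, where discreteness turns out to be false. Thm. 6.2 is an analogue of a failure of *finite derivation type* in the sense of [SOK].

**Higher lambda models.** Martínez-Rivillas and de Queiroz [MQ] ask which higher conversions hold in all homotopical lambda models; see also [RMQ]. Their models carry separate homotopies for $\beta$ and $\eta$, whereas we require a single map to be an equivalence. T. Hirschowitz [H] relates permutation equivalence to cartesian closed 2-categories. There, the absence of higher cells is part of the definition. To our knowledge, the homotopy type of the initial untyped model has not been determined before.

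**Residuals and Garside theory.** We use Lévy's residuals and labels [L] (see also [St, Te]), a form of Berry's stability [Ber], and the maximal free expressions of Hughes [Hu]. On terms, $G$ is the Gross–Knuth step [Bar]. The analogy between residuals and braids is known [Me]. Prop. 3.5 is a version, without finiteness assumptions, of classical results on Garside groups [Bes, CMW, D, DDGKM]. The new step is Thm. 3.6, which reduces non-invertible rewriting with intersections to that case.

### Synopsis

Section 2 recalls simplicial clones. Section 3 proves an asphericity criterion that does not mention syntax. Section 4 defines languages and representations and states the main theorem, which is proved in Section 5. Section 6 treats the untyped calculus, and Section 7 lists open questions.

## 2 Preliminaries

We write $f;g$ for "first $f$, then $g$". A simplicial set is *aspherical* if $\pi_k$ vanishes for all $k\ge2$ at every base point.

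### 2.1 Clones & Syntax

Fix a set $T$ of types. A *context* $\Gamma$ is a finite list of distinct typed variables. A *clone* $R$ consists of sets $R(\Gamma;t)$, elements representing the variables, and substitution maps

$$R(\Gamma;t)\times\prod_{(x:s)\in\Gamma}R(\Gamma';s)\to R(\Gamma';t)$$

satisfying the monad laws. Clones are equivalent to finitary monads on $[T,\mathrm{Set}]$. The free clone on a set of typed operations consists of the first-order terms in those operations.

We need the main theorem of [AZ], restricted to clones.

**Theorem 2.1.** *The terms of a typed binding signature form a clone. If a clone $R$ has operations of the given binding arities that commute with substitution, there is a unique morphism from the clone of terms to $R$ preserving these operations.*

### 2.2 Simplicial Clones

Simplicial clones form a simplicial model category. Weak equivalences, fibrations and cotensors are determined on the simplicial sets $R(\Gamma;t)$ [R, §7]. Strictness of the monad laws is no restriction, since algebras up to coherent homotopy over a many-sorted algebraic theory can be rigidified [Bg].

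Given simplicial sets $J'\subseteq J$ and a map $J'\to R(\Gamma;t)$, we can *freely extend* the map to $J$ by a pushout of clones. The resulting morphism $R\to R'$ is a cofibration. Colimits are computed degreewise, so $R'_m$ is obtained from $R_m$ by freely adjoining one operation for each element of $J_m\setminus J'_m$. For $\partial\Delta^n\subseteq\Delta^n$ we speak of *attaching a cell*.

For simplicial clones $Z$ and $R$ under $B$, the $k$-simplices of $\mathrm{Map}_B(Z,R)$ are the morphisms $Z\to R^{\Delta^k}$ under $B$. If $B$ is cofibrant, $B\to Z$ is a cofibration and $R$ is fibrant, this is the mapping space in the $\infty$-category of clones under $B$.

## 3 Germs & Asphericity

### 3.1 Germs

We write $x_i$ for the vertices of a simplex $x$, and $x_{ij}$, with $i\le j$, for its edges.

**Definition 3.1.** A *germ* is a simplicial set $X$ with a partial order on the set $P_v$ of edges leaving each vertex $v$, such that:

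- $P_v$ has a greatest element $\top_v$;
- the map $x\mapsto(x_{01},\dots,x_{0n})$ is a bijection from the $n$-simplices with first vertex $v$ to the chains $U_1\le\dots\le U_n$ in $P_v$.

In our applications, $v$ is a term and $P_v$ is the power set of its set of redexes.

We identify simplices with chains. For $U\le V$, let $V/U$ be the edge $x_{12}$ of the triangle $x=(U,V)$. The degeneracy maps show that the degenerate edge $0_v$ is least in $P_v$, that $V/0=V$, and that $V/V=0$. Put

$$\partial U=\top/U,\qquad Gv=\text{the target of }\top_v,\qquad GU=\partial\partial U .$$

If $U:v\to w$, then $\partial U:w\to Gv$ and $GU:Gv\to Gw$. Since $\partial0=\top$ and $\partial\top=0$, the operation $G$ preserves $0$ and $\top$. A simplicial map between germs that preserves $\top$ commutes with $\partial$.

### 3.2 Rotation

Define $\tau:X_n\to X_n$ by

$$\tau(U_1,\dots,U_n)=d_0(U_1,\dots,U_n,\top).$$

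This deletes the vertex $x_0$ and appends $Gx_0$. The new edge from $x_j$ to $Gx_0$ is $\partial x_{0j}$. By induction on $k\le n+1$, the simplex $\tau^kx$ has vertices $x_k,\dots,x_n,Gx_0,\dots,Gx_{k-1}$, and its edges are

$$x_i\xrightarrow{\,x_{ij}\,}x_j,\qquad x_j\xrightarrow{\,\partial x_{ij}\,}Gx_i,\qquad Gx_i\xrightarrow{\,Gx_{ij}\,}Gx_j. \tag{1}$$

**Lemma 3.2.** *The operation $G$ extends to a simplicial map $X\to X$, equal to $\tau^{n+1}$ on $X_n$. This map is a weak equivalence.*

*Proof.* Simplices are determined by their edges, so the first assertion follows from (1).

Let $X^{\mathrm{sd}}$ be the diagonal of the bisimplicial set $(p,q)\mapsto X_{p+1+q}$, so that $X^{\mathrm{sd}}_n=X_{2n+1}$. Let $\pi,\pi':X^{\mathrm{sd}}\to X$ restrict a simplex to its first and last $n+1$ vertices. For fixed $p$, the augmentation $X_{p+1+\bullet}\to X_p$ has an extra degeneracy. Diagonals preserve degreewise weak equivalences [GJ, IV.1.7], so $\pi$ is a weak equivalence. By symmetry, so is $\pi'$.

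By (1), the maps $\tau^{n+1}:X_{2n+1}\to X_{2n+1}$ form a simplicial endomorphism $\varphi$ of $X^{\mathrm{sd}}$. It satisfies $\varphi;\pi=\pi'$ and $\varphi;\pi'=\pi;G$. The first equation shows that $\varphi$ is a weak equivalence, and the second then shows that $G$ is. ∎

Let $X_\infty$ be the colimit of $X\xrightarrow{G}X\xrightarrow{G}\cdots$.

**Lemma 3.3.** *The map $X\to X_\infty$ is a weak equivalence, and $X_\infty$ is a germ on which $G$ is bijective.*

*Proof.* Weak equivalences of simplicial sets are closed under sequential composition. The edges leaving the class of $v$ form the poset $\operatorname{colim}_kP_{G^kv}$. This poset has a greatest element, and forming finite chains commutes with the colimit. The structure maps $X\to X_\infty$ preserve $\top$. Hence the map $G$ of $X_\infty$ is induced by that of $X$, and is bijective. ∎

Call a set $Z$ of vertices *closed* if every edge starting in $Z$ ends in $Z$. We also write $Z$ for the subcomplex of simplices with vertices in $Z$.

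**Corollary 3.4.** *Let $Z$ be closed, and let $X'$ be the union of the components of $X$ that meet $Z$. Every finite subcomplex of $X'$ is mapped into $Z$ by some power of $G$, and $Z\to X'$ is a weak equivalence.*

*Proof.* An edge $v\to w$ yields edges $G^kv\to G^kw\to G^{k+1}v$. So the property "$G^kv\in Z$ for all large $k$" is constant on components. It holds on $Z$, which proves the first assertion. Both $Z$ and $X'$ are germs, and it follows that $Z_\infty=X'_\infty$. Apply Lemma 3.3. ∎

### 3.3 Germs with Joins

**Proposition 3.5.** *Let $X$ be a germ in which $G$ is bijective and every $P_v$ has binary joins. Then $X$ is aspherical, and its fundamental groups are torsion-free.*

*Proof.* **Step 1: residuals.** By Lemma 3.2, $\tau$ is bijective in every degree. We have

$$\tau(U,V)=(V/U,\partial U),\qquad \tau(U,V,W)=(V/U,W/U,\partial U).$$

Therefore

$$(-)/U:[U,\top]\to[0,\partial U]\quad\text{is an isomorphism of posets.} \tag{2}$$

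For arbitrary $U,V\in P_v$, put $V/U=(U\vee V)/U$. By (2), the map $V\mapsto V/U$ preserves joins. Consequently

$$(W/U)/(V/U)=W/(U\vee V), \tag{3}$$

because both sides are the edge $x_{23}$ of the simplex $x=(U,\ U\vee V,\ U\vee V\vee W)$.

**Step 2: the category of paths.** Let $\mathcal C$ be the category generated by the edges of $X$, with the relations $0=\mathrm{id}$ and $U;(V/U)=V$ for $U\le V$. Its groupoid completion is the fundamental groupoid $\Pi$ of $X$. We say that $f$ *divides* $f;g$, and that $f;g$ is a *multiple* of $f$.

For an edge $W$ and a path $f$ with the same source, define an edge $W/f$ and a path $f/W$. Set $W/\mathrm{id}=W$ and $\mathrm{id}/W=\mathrm{id}$, and

$$W/(U;f)=(W/U)/f,\qquad (U;f)/W=(U/W);\bigl(f/(W/U)\bigr).$$

Both operations respect the relations of $\mathcal C$. For $0=\mathrm{id}$ this is immediate. For $U\le V$, equation (3) gives $(W/U)/(V/U)=W/V$ and

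$$(U/W);\bigl((V/U)/(W/U)\bigr)=(U/W);\bigl((V/W)/(U/W)\bigr)=V/W .$$

Since $(W;g)/W=g$, the category $\mathcal C$ has left cancellation.

Induction on $f$ gives $f;(W/f)=W;(f/W)$. This is a least common multiple of $f$ and $W$. Indeed, if $f;g=W;h$, then $(W/f)/g=0$, and so $g=(W/f);(g/(W/f))$.

It follows that the common multiples of $W;f'$ and $f$ are the arrows $W;h$, where $h$ is a common multiple of $f'$ and $f/W$. By induction on length, any two arrows with the same source have a least common multiple.

For an edge $U$, we have $U;\top=U;\partial U;\partial\partial U=\top;GU$. Thus $f;\top=\top;Gf$ for every $f$. Write $\top^k:v\to G^kv$ for the composite of $k$ greatest edges. Then

$$U;\top^{k-1};G^{k-1}(\partial U)=U;\partial U;\top^{k-1}=\top^k .$$

By induction, every composite of $k$ edges divides $\top^k$.

Suppose now that $f;h=g;h$. Then $f;\top^k=g;\top^k$ for some $k$. Left cancellation gives $G^kf=G^kg$, and hence $f=g$.

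So $\mathcal C$ is cancellative and has common multiples. By Ore's theorem for categories [DDGKM, Ch. II], it embeds in $\Pi$, and every arrow of $\Pi$ has the form $f;g^{-1}$ with $f,g\in\mathcal C$.

**Step 3: edges in $\mathcal C$.** We record three facts.

(a) *If $U,V\in P_v$ and $U$ divides $V$, then $U\le V$.* Indeed, $V=U;g$ gives $U/V=0$, so $U\vee V=V$ by (2).

(b) *Every divisor of $\top_v$ is an edge.* Use induction on length. If $U;f$ divides $\top_v=U;\partial U$, then $f$ divides $\partial U$, and hence divides a greatest edge. So $f$ is an edge, and $f\le\partial U$ by (a). By (2), $f=V/U$ for some $V\ge U$. Then $U;f=V$.

(c) *Only identities are invertible in $\mathcal C$.* If $W;g=\mathrm{id}$, then $W=W/(W;g)=0$. Conclude by induction on length.

**Step 4: the universal cover.** Fix a base vertex, and let $D$ be the set of arrows of $\Pi$ leaving it. These are the vertices of the universal cover $\widetilde X$ of its component. Put $x\le y$ if $x^{-1};y\in\mathcal C$. By (c), this is a partial order.

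Let $\delta x=x;\top$. Since $G$ is bijective and $(\delta x)^{-1};\delta y=G(x^{-1};y)$, the map $\delta$ is an automorphism of the poset $D$. It satisfies $x\le\delta x$.

Given $x,y\in D$, write $y^{-1};x=f;g^{-1}$. Then $x\le y;f\le\delta^ky$ for large $k$. Thus $\delta^{-k}x$ is a lower bound of $x$ and $y$, and a least common multiple provides a join $x\vee y$.

By (a) and (b), the $n$-simplices of $\widetilde X$ are exactly the chains

$$x_0\le x_1\le\dots\le x_n\le\delta x_0 .$$

**Step 5: contraction.** For $z\in D$, the map $x\mapsto x\vee z$ is a simplicial endomorphism of $\widetilde X$. It is homotopic to $x\mapsto x\vee\delta z$, because

$$x_0\vee z\le\dots\le x_i\vee z\le x_i\vee\delta z\le\dots\le x_n\vee\delta z\le\delta(x_0\vee z).$$

On a finite subcomplex, $x\mapsto x\vee\delta^kz$ is the inclusion for $k\ll0$ and is constant for $k\gg0$. Hence $\widetilde X$ is contractible.

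The fundamental group acts freely on $D$ by order automorphisms. A finite subgroup fixes the join of any of its orbits, so it is trivial. ∎

### 3.4 Stable Germs

Call a germ *stable* if every $P_v$ has binary meets and every map $G:P_v\to P_{Gv}$ preserves them.

**Theorem 3.6.** *A stable germ is aspherical, and its fundamental groups are torsion-free.*

*Proof.* If $X$ is stable, the posets of $X_\infty$ have binary meets. By Lemma 3.3, we may therefore assume that $G$, and hence $\tau$ and $\partial$, are bijective.

Order the edges *ending* at $w$ by setting $U\sqsubseteq V$ if $\partial V\le\partial U$. This poset is isomorphic to $P_w^{\mathrm{op}}$, so it has binary joins. Its greatest element is $\top_{G^{-1}w}$.

By (1), the bijection $\tau^n$ sends the simplices $x$ with last vertex $w$ to the simplices with first vertex $w$. The chain of $\tau^nx$ is

$$\partial x_{0n}\le\dots\le\partial x_{n-1,n}.$$

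So $\sqsubseteq$ makes the opposite simplicial set $X^{\mathrm{op}}$ a germ.

In a triangle with $x_{02}=\top$, we have $x_{12}=\partial x_{01}$. The operation $\partial$ of $X^{\mathrm{op}}$ is thus $\partial^{-1}$, and its map $G$ is $G^{-1}$. Prop. 3.5 applies to $X^{\mathrm{op}}$, whose realization is homeomorphic to that of $X$. ∎

## 4 Languages & Representations

### 4.1 Languages

**Definition 4.1.** A *language* $L$ consists of:

- a set $T$ of types with an injective partial operation $(s,t)\mapsto s\Rightarrow t$, whose values are the *function types*;
- a set of *constructors* $f:t_1,\dots,t_k\to t$;
- a set of *rules* $\rho:l\to r$, each given by two terms of the same type in the same context.

Terms are the well-typed expressions built from variables, constructors, application and abstraction, up to renaming of bound variables.

The operation $\Rightarrow$ need not be well-founded. A binding constructor in the sense of [AZ] can be represented by a constructor whose arguments have function types.

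**Definition 4.2.** A language is *orthogonal* if it satisfies the following three conditions.

**(O1)** Each left-hand side $l$ is built from constructors and variables, is not a variable, and contains each variable of its context exactly once.

A *redex* is an occurrence of a subterm $(\lambda x.M)N$, or a rule $l\to r$ together with an occurrence of a subterm $l[\vec N]$. In the first case, its *pattern* consists of the application node and the abstraction node. In the second, it consists of the constructor nodes of $l$. We do not count $\eta$-redexes as redexes.

**(O2)** Distinct redexes of a term have disjoint patterns.

**(O3)** No proper non-variable subterm of a left-hand side has a function type.

**Example 4.3.** The following languages are orthogonal.

1. The untyped extensional calculus has one type $o=o\Rightarrow o$, no constructors and no rules.
2. The untyped non-extensional calculus has two distinct types $o$ and $o\Rightarrow o$. It has constructors $\mathsf{lam}:(o\Rightarrow o)\to o$ and $\mathsf{ap}:o\to(o\Rightarrow o)$, and the rule $\mathsf{ap}(\mathsf{lam}(x))\to x$.
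3. PCF has the simple types, with rules such as $\mathsf{fix}(x)\to x\,\mathsf{fix}(x)$ and $\mathsf{if}(\mathsf{true},x,y)\to x$.
4. Every orthogonal first-order rewriting system, such as combinatory logic, is a language without function types.

### 4.2 Representations

Let $A$ be the discrete free clone on the applications and constructors of $L$.

**Definition 4.4.** A simplicial clone $R$ under $A$ is *exponential* if

$$\mathrm{app}:R(\Gamma;s\Rightarrow t)\to R(\Gamma,y{:}s;\,t),\qquad M\mapsto M\,y$$

is a weak equivalence for every context $\Gamma$ and every function type $s\Rightarrow t$.

For example, let $U$ be an object of a simplicial category with finite products. Suppose that a map $U\times U\to U$ exhibits $U$ as the exponential $U^U$ up to homotopy. Then $R(n)=\mathrm{Map}(U^n,U)$ is exponential for Ex. 4.3(1).

To interpret rules, we first need to interpret terms. Let $L^\circ$ be $L$ without its rules. In Section 5 we construct a clone $\Sigma(L^\circ)$ whose vertices are the terms modulo $\eta$. We show there that its space of maps under $A$ to any fibrant exponential clone is contractible.

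**Definition 4.5.** If $L$ has no rules, put $B=A$. Otherwise, let $B$ be obtained from $\Sigma(L^\circ)$ by attaching an edge from $l$ to $r$ for each rule.

A *representation* of $L$ is an exponential simplicial clone under $B$. A representation $I$ for which $B\to I$ is a cofibration is *initial* if $\mathrm{Map}_B(I,R)$ is contractible for every fibrant representation $R$.

Thus a representation has function spaces, an operation for each constructor and a path for each rule. No coherence between those paths is assumed.

**Main Theorem 4.6.** *Every orthogonal language $L$ has an initial representation $\Sigma(L)$. For every context $\Gamma$ and type $t$:*

1. *the components of $\Sigma(L)(\Gamma;t)$ are the classes of terms modulo $\beta$, $\eta$ and the rules;*
2. *each component is aspherical and has a torsion-free fundamental group;*
3. *the component of a term that has a normal form is contractible.*

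**Remark 4.7.** Condition (O2) cannot be dropped. Take one type, no function types, a unary constructor $f$, and two copies of the rule $f(x)\to x$. The initial representation is $B$. Its unary operations form the free simplicial monoid on a pointed circle, which by James's theorem is equivalent to the loop space of $S^2$.

## 5 The Initial Object

Fix an orthogonal language $L$. We proceed as follows:

- terms with coloured redexes form a simplicial clone $\mathrm{Col}$;
- its quotient $\Sigma$ by $\eta$ is exponential, and its spaces are germs;
- $\Sigma$ is free in each degree;
- $\Sigma$ is initial;
- the germs of $\Sigma$ are stable.

### 5.1 Coloured Syntax

A *colour* of degree $n$ is a monotone map $c:[n]\to[1]$, that is, an $n$-simplex of $\Delta^1$. The colours of degree $n$ form a chain with the constant maps $0$ and $1$ at its ends. We read $c(i)=1$ as "contracted at vertex $i$".

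Extend the binding signature of $L$, for each nonconstant colour $c$ of degree $n$, by the following operations:

- $\beta_c(x.M,N)$, typed like $(\lambda x.M)N$;
- $\rho_c(\vec N)$, typed like $l[\vec N]$, for each rule $\rho:l\to r$.

Let $\mathrm{Col}_n$ be the resulting clone of *coloured terms*. For the constant colours we use abbreviations:

$$\beta_0(x.M,N)=(\lambda x.M)N,\qquad \beta_1(x.M,N)=M[N/x],$$

$$\rho_0(\vec N)=l[\vec N],\qquad \rho_1(\vec N)=r[\vec N].$$

For monotone $\theta:[m]\to[n]$, Thm. 2.1 gives a unique morphism $\theta^*:\mathrm{Col}_n\to\mathrm{Col}_m$ that preserves the operations of $L$ and replaces each colour $c$ by $\theta;c$. The same formula then holds for constant $c$. By uniqueness, these morphisms make $\mathrm{Col}$ a simplicial clone.

The first vertex of a coloured term is its *underlying term*, obtained by replacing all colours by $0$. By (O1), the two have the same free variables.

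**Lemma 5.1.** *Each $\mathrm{Col}(\Gamma;t)$ is a germ, and $P_M$ is the power set of the set of redexes of $M$.*

*Proof.* By (O1) and (O2), a coloured term $x$ with underlying term $M$ is the same as a choice of a colour $c_p\ne1$ for each redex $p$ of $M$. Such a choice is the same as a chain of sets

$$U_i=\{p\mid c_p(i)=1\},\qquad 1\le i\le n .$$

The edge $x_{0i}$ is $U_i$. ∎

The target of an edge $U\in P_M$ is the complete development of $U$, which we denote by $M/U$. For $U\subseteq V$, the edge $V/U$ is the usual set of residuals of $V$.

### 5.2 The Quotient by $\eta$

Consider the following rewrite steps, applied anywhere in a coloured term. The colours $c,d$ are nonconstant, and $y$ is not free in $P$ or in $x.M$.

$$\begin{aligned}
(\eta1)&& \lambda y.\,P\,y&\ \to\ P\\
(\eta2)&& \beta_c(y.\,P\,y,\ N)&\ \to\ P\,N\\
(\eta3)&& \lambda y.\,\beta_d(x.M,y)&\ \to\ \lambda x.M\\
(\eta4)&& \beta_c(y.\,\beta_d(x.M,y),\ N)&\ \to\ \beta_{c\wedge d}(x.M,N)
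\end{aligned}$$

These steps are preserved by substitution. Let $\Sigma_n=\Sigma(L)_n$ be the quotient clone, and let $q:\mathrm{Col}_n\to\Sigma_n$ be the projection.

**Lemma 5.2.**

1. *Each class in $\Sigma_n$ has a unique normal form. A coloured term is normal exactly when its underlying term is $\eta$-normal.*
2. *$\Sigma$ is an exponential simplicial clone, and $q$ is simplicial.*
3. *Each $\Sigma(\Gamma;t)$ is a germ whose vertices are the $\eta$-normal terms, with the same posets $P_M$ as in Lemma 5.1.*
4. *For every term $M$, the map $q:P_M\to P_{qM}$ preserves $\top$ and intersections.*

*Proof.* Contracting an $\eta$-redex $\lambda y.Py$ of the underlying term deletes three nodes and puts the root of $P$ in the position of $\lambda y$. This position has a function type, so by (O3) no redex of a rule is created.

The only redexes affected are $(\lambda y.Py)N$, if the abstraction is applied, and $Py$, if $P$ is an abstraction. If both exist, they *merge* into the redex $PN$. If only one exists, it disappears.

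The four steps therefore amount to a single instruction: contract an $\eta$-redex of the underlying term, give a merged redex the minimum of the two colours, and keep all other colours. Uncoloured redexes have colour $0$ here.

(1) The underlying term shrinks, so rewriting terminates. Two distinct $\eta$-redexes use disjoint nodes, and each survives the contraction of the other. Their effects on colours are independent, except in a subterm $\lambda y.(\lambda z.Pz)y$.

If that subterm is applied and $P$ is an abstraction, then in either order three redexes merge and receive the minimum of the three colours. Otherwise, in either order, all the affected redexes disappear. Newman's lemma gives unique normal forms.

(2) The maps $\theta^*$ preserve minima of colours and introduce no free variables. It thus suffices to check that the four steps remain valid equations in $\Sigma_m$ when some of their colours become constant.

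If $c=1$ or $d=1$, the two sides are identical. For $c=0$ in $(\eta2)$ and for $d=0$ in $(\eta3)$, use $(\eta1)$. In $(\eta4)$, use $(\eta3)$ if $c=0$ and $(\eta2)$ if $d=0$. So the simplicial operators descend to $\Sigma$.

By $(\eta1)$, abstraction is a retraction of $\mathrm{app}$. The map $(c,Q)\mapsto\beta_c(y.Q,y)$ is a simplicial homotopy from $Q\mapsto(\lambda y.Q)y$ to the identity. Hence $\Sigma$ is exponential.

(3) This follows from (1) and Lemma 5.1.

(4) Fix a sequence of $\eta$-steps normalizing $M$. At each step, every redex of the result comes from one or two redexes of the preceding term. It belongs to the image of a set $U$ exactly when all of these belong to $U$. Such a map preserves $\top$ and intersections. ∎

**Remark 5.3.** In $\Sigma$, residuals need not preserve unions. Take

$$(\lambda y.(\lambda x.zxx)(Iy))\,w,\qquad I=\lambda v.v,$$

with redexes $p_1,p_2,p_3$, numbered from the outside in. Contracting $p_3$ makes $p_1$ and $p_2$ merge. So $\{p_1,p_3\}/\{p_3\}$ and $\{p_2,p_3\}/\{p_3\}$ are empty, whereas $\{p_1,p_2,p_3\}/\{p_3\}$ is not.

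### 5.3 Skeletons

We now identify the elements of $\Sigma_n$ with normal coloured terms.

Call a bound expression $y.Q$ *proper* if $Q$ is neither $Py$ nor $\beta_d(x.M,y)$ with $y$ not free in $P$, respectively in $x.M$. A coloured term is normal exactly when all its bound expressions are proper. Capture-avoiding substitution neither creates nor removes occurrences of $y$, so it preserves and reflects properness.

A subterm occurrence in $Q$ is *free* in $y.Q$ if none of its free variables is $y$ or is bound above it in $Q$. A *skeleton* is a proper expression $y.K$, with $K$ normal, whose maximal free subterms are distinct variables $z_1,\dots,z_k$, in this order from left to right. Its context is $\vec z$, and we identify skeletons that differ only in the names of variables.

Every proper $y.Q$ with $Q$ normal has a unique decomposition

$$y.Q=(y.K)[\vec N/\vec z\,] \tag{4}$$

with $y.K$ a skeleton and $\vec N$ normal. For existence, replace the maximal free subterms by variables. For uniqueness, note that a subterm of $K$ other than a $z_i$ is not free, and remains so after substitution. The $N_i$ are therefore exactly the maximal free subterms of $y.Q$.

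For a skeleton $y.K$ and a nonconstant colour $c$, put

$$\lambda_K(\vec z)=\lambda y.K,\qquad \beta_{c,K}(\vec z,y')=\beta_c(y.K,y').$$

**Lemma 5.4.** *The clone $\Sigma_n$ is free on the applications, the constructors, and the operations $\rho_c$, $\lambda_K$ and $\beta_{c,K}$ of degree $n$, with $c$ nonconstant.*

*Proof.* Applying one of these operations to normal terms gives a normal term. Conversely, by (4), every normal term other than a variable is, in a unique way, one of these operations applied to smaller normal terms. ∎

There are $n$ nonconstant colours of degree $n$, and degeneracies rename them injectively. A normal term of degree $n$ is therefore nondegenerate exactly when all $n$ of them occur in it. Every skeleton is uniquely $\sigma^*K$, with $\sigma$ surjective and $K$ a nondegenerate skeleton.

The *rank* of a skeleton is the pair consisting of the number of distinct nonconstant colours in it and the size of its underlying term. We order ranks lexicographically. Degeneracies preserve rank.

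### 5.4 Initiality

Let $Z$ be a simplicial clone under $A$. Suppose we are given

- a simplex $K:\Delta^n\to Z(\Gamma,y{:}s;t)$,
- a map $m:\partial\Delta^n\to Z(\Gamma;s\Rightarrow t)$, and
- a homotopy $h:\Delta^1\times\partial\Delta^n\to Z(\Gamma,y{:}s;t)$ from $m;\mathrm{app}$ to the restriction of $K$.

Freely extend $m$ to $\Delta^n$. Then freely extend $h$ to a homotopy on $\Delta^1\times\Delta^n$ from $m;\mathrm{app}$ to $K$. We call the resulting cofibration $Z\to Z'$ an *abstraction cell*.

In degree $k$, it adjoins an operation $m(\sigma)$ for each surjection $\sigma:[k]\to[n]$. It also adjoins an operation $h(c,\sigma)$ for each such $\sigma$ and each nonconstant colour $c$ of degree $k$.

**Lemma 5.5.** *If $Z\to Z'$ is an abstraction cell and $R$ is fibrant and exponential, then $\mathrm{Map}_A(Z',R)\to\mathrm{Map}_A(Z,R)$ is a trivial Kan fibration.*

*Proof.* Put $Y=R(\Gamma,y{:}s;t)$, and let

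$$E=R(\Gamma;s\Rightarrow t)\times_YY^{\Delta^1}$$

be the mapping path space of $\mathrm{app}$. Since $\mathrm{app}$ is a weak equivalence of Kan complexes, the endpoint map $E\to Y$ is a trivial fibration. By construction of $Z'$, the map in the statement is a pullback of

$$E^{\Delta^n}\to E^{\partial\Delta^n}\times_{Y^{\partial\Delta^n}}Y^{\Delta^n},$$

which is again a trivial fibration. ∎

**Proposition 5.6.** *$\Sigma(L)$ is an initial representation of $L$.*

*Proof.* We apply the following argument first to $L^\circ$, where $B=A$, and then to $L$.

In the second application, map $B$ to $\Sigma$ by sending the edge attached for a rule $\rho$ to $c\mapsto\rho_c$. By Lemma 5.4, this identifies $B$ with a subclone of $\Sigma$. It is generated by all the free generators except those $\lambda_K$ and $\beta_{c,K}$ for which $K$ contains a rule symbol.

In both applications, therefore, the generators missing from $B$ are the $\lambda_{\sigma^*K}$ and $\beta_{c,\sigma^*K}$, for $K$ in some set of nondegenerate skeletons. Well-order this set compatibly with rank.

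We show by transfinite induction that adjoining the generators belonging to one skeleton $K$ is an abstraction cell. In particular, every stage is a simplicial subclone of $\Sigma$. At limit stages we take unions.

Let $K$ have degree $n$, and let $Z$ be the preceding stage. It contains all generators whose skeletons have smaller rank. This has two consequences.

(i) $K$ lies in $Z$. Indeed, the skeletons of the bound expressions inside $K$ have at most $n$ colours and are smaller than $K$.

(ii) Every normal term with fewer than $n$ colours lies in $Z$.

For $\theta:[k]\to[n]$ and any colour $c$ of degree $k$, define elements of $\Sigma_k$ by

$$m(\theta)=\lambda y.\,\theta^*K,\qquad h(c,\theta)=\beta_c(y.\,\theta^*K,\ y).$$

We claim that these lie in $Z$ when $\theta$ is not surjective. In that case, the normal form $Q$ of $\theta^*K$ has fewer than $n$ colours. So (ii) covers $m(\theta)$, and it covers $h(c,\theta)$ for constant $c$.

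Let $c$ be nonconstant. If $y.Q$ is proper, (4) writes $\beta_c(y.Q,y)$ as $\beta_{c,K'}(\vec N,y)$. Both $K'$ and $\vec N$ have fewer than $n$ colours, so this lies in $Z$.

If $y.Q$ is not proper, then $\beta_c(y.Q,y)$ equals $Py$ or $\beta_{c\wedge d}(x.M,y)$, where $P$ or $x.M$ is part of $Q$. The first lies in $Z$ by (ii). The second lies in $Z$ by the case just treated, since $x.M$ is proper. This proves the claim.

Hence $K$ and the restrictions of $m$ and $h$ to $\partial\Delta^n$ define an abstraction cell $Z\to Z'$. The full maps $m$ and $h$ define a morphism $Z'\to\Sigma$. It sends the new operations $m(\sigma)$ and $h(c,\sigma)$ bijectively to the generators $\lambda_{\sigma^*K}$ and $\beta_{c,\sigma^*K}$. By Lemma 5.4, it identifies $Z'$ with the next stage.

So $B\to\Sigma$ is a transfinite composite of abstraction cells. Let $R$ be a fibrant representation. By Lemma 5.5, the map $\mathrm{Map}_A(\Sigma,R)\to\mathrm{Map}_A(B,R)$ is a limit of a continuous tower of trivial fibrations, and is therefore a trivial fibration. Its fibre $\mathrm{Map}_B(\Sigma,R)$ is contractible. ∎

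### 5.5 Stability

**Lemma 5.7.** *The germs $\mathrm{Col}(\Gamma;t)$ and $\Sigma(\Gamma;t)$ are stable.*

*Proof.* We first treat $\mathrm{Col}$. We show that each redex $p'$ of $GM$ has a set $S(p')$ of redexes of $M$ such that

$$p'\in GU\iff S(p')\subseteq U. \tag{5}$$

This implies that $G$ preserves intersections.

A *marked term* is a term in which the non-variable nodes and the edges of the syntax tree carry finite sets of names. We include an edge above the root. Substitution takes the union of the marks on two edges that it fuses. Write $p\cdot N$ for $N$ with the name $p$ added to its root edge. For a right-hand side $r$, write $r^p$ for $r$ with $p$ on every edge and every non-variable node. A redex of a marked term is *clean* if there is no mark on the nodes of its pattern or on the edges between them.

Let $N$ be a term and $W$ a set of its redexes, each carrying a name. Names may be repeated. Define the marked development $N^W$ by structural recursion. Nodes outside the patterns of $W$ are copied. At a redex of $W$ named $p$, put

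$$\bigl((\lambda x.P)Q\bigr)^W=p\cdot\bigl(P^W[\,p\cdot Q^W/x\,]\bigr),\qquad \bigl(l[\vec Q]\bigr)^W=r^p[\vec Q^{\,W}].$$

Forgetting the marks gives $N/W$. By structural induction, marked development commutes with substitution of terms with named redexes.

*Claim 1. The clean redexes of $N^W$ are exactly the elements of $\top_N/W$.*

Use induction on $N$. Suppose first that the root of $N$ is not a redex of $W$. The part of $N^W$ reached from the root through unmarked edges is then the part of $N$ above the redexes of $W$. By (O2), the pattern of a root redex of $N$ lies in this part. So $N^W$ has a clean root redex exactly when $N$ has a root redex, and the former is the residual of the latter. The immediate subterms are covered by induction.

Suppose next that the root is a redex of $W$. In both defining equations, every new node and every fused edge is marked. The clean redexes are therefore exactly the copies of the clean redexes of the developed arguments. The residuals are obtained by the same copying. This proves Claim 1.

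Now name each redex of $M$ by itself, and fix $U\in P_M$. Put $N=M/U$ and $W=\top_M/U$. Give each redex in $W$ the name of the redex of $M$ of which it is a residual.

*Claim 2. The marked term $N^W$ is obtained from $M^{\top}$ by deleting all names in $U$.*

Use induction on $M$. At a node outside all patterns, or at a redex not in $U$, both sides use the same defining clause. At a redex in $U$, the passage from $M$ to $N$ performs an ordinary substitution, which commutes with marked development. On the other side, deleting the name of that redex turns its defining clause into the same substitution. This proves Claim 2.

Let $S(p')$ be the set of names on the nodes of the pattern of $p'$ in $M^\top$ and on the edges between them. Since $GU=\top_N/W$, the two claims give (5).

For $\Sigma$, recall from Lemma 5.2 that $q$ preserves $\top$, so it commutes with $G$. For an $\eta$-normal term $M$, the map $G$ of $\Sigma$ on $P_M$ is thus the map $G$ of $\mathrm{Col}$ followed by $q$. Both preserve intersections. ∎

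*Proof of Thm. 4.6.* Initiality is Prop. 5.6.

The vertices of $\Sigma$ are the terms modulo $\eta$. Every edge is a conversion, and every $\beta$-step or rule step gives an edge of $\mathrm{Col}$, hence of $\Sigma$. This proves (1).

Assertion (2) follows from Lemma 5.7 and Thm. 3.6.

A normal form $M$ has no redexes, so $\{M\}$ is closed and its subcomplex is a point. Cor. 3.4 gives (3). ∎

## 6 The Untyped Lambda Calculus

Let $\Lambda$ be the initial representation of the untyped extensional calculus of Ex. 4.3(1). The discrete representation $\pi_0\Lambda$ is the usual clone of terms modulo $\beta\eta$. By Cor. 3.4, the homotopy type of a conversion class can be computed from the reducts of any one of its terms.

### 6.1 Fundamental Groups

For $p\ge1$, put

$$\omega_p=\lambda x_1\dots x_p.\,\underbrace{x_p\cdots x_p}_{p+1},\qquad \Omega_p=\underbrace{\omega_p\cdots\omega_p}_{p+1}.$$

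Thus $\Omega_1=\Omega$. Also put $I=\lambda x.x$ and $H=\lambda x\,v.\,v\,(v\,x\,v)\,v$.

In what follows, an edge path may traverse edges in either direction.

**Theorem 6.1.**

1. *The component of $\Omega_p$ is equivalent to a circle. Every closed edge path of length less than $p$ in this component is null-homotopic.*
2. *The component of $H\,I\,H$ is a classifying space for Thompson's group $F$.*

*Proof.* (1) The term $\Omega_p$ returns to itself after $p$ head steps. The $p$ terms on this cycle are distinct and $\eta$-normal, and each has exactly one redex. They form a closed set whose subcomplex $Z$ is a circle with $p$ edges. Cor. 3.4 gives the first assertion.

A power of $G$ carries any closed edge path in the component to a path of the same length in $Z$. If the length is less than $p$, the image is null-homotopic. Since $G$ is a weak equivalence, the original path is null-homotopic too.

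(2) Put $a(N)=H\,N\,H$ and $b(N)=(\lambda v.\,v\,(v\,N\,v)\,v)\,H$. There are single $\beta$-steps

$$a(N)\to b(N)\to a(a(N)).$$

The nonempty words $w$ in the letters $a,b$ give distinct $\eta$-normal terms $w(I)$. Each such term has exactly one redex per letter. Contracting it rewrites that letter by $a\to b$ or $b\to aa$, and leaves one residual of every other redex. These terms thus form a closed set $Z$.

The fundamental groupoid of $Z$ is generated by the single-letter steps, with the relations saying that steps at distinct letters commute. After adding the empty word, this is the free strict monoidal groupoid on objects $a,b$ and isomorphisms $a\cong b\cong a\otimes a$.

Eliminating the isomorphic copy $b$ gives an equivalent groupoid, the free monoidal category on an object $a$ with an isomorphism $a\otimes a\cong a$. The automorphism group of $a$ in this category is $F$, by Fiore and Leinster [FL, Thm. 1.1]; an equivalent result is due to Guba and Sapir [GS]. Conclude by Cor. 3.4 and Thm. 4.6(2). ∎

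### 6.2 No Finite Coherence Theorem

One might hope to recover the usual calculus by adding finitely many coherence laws. This is impossible, even though each law automatically holds in all contexts and under all substitutions.

**Theorem 6.2.**

1. *For each $n$, there is a groupoid-valued representation $R_n$ in which all closed edge paths of $\Lambda$ of length at most $n$ become identities, but the cycle of $\Omega_{n+1}$ has infinite order.*
2. *There is no morphism $\pi_0\Lambda\to R_n$ in the $\infty$-category of representations.*
3. *If $\Lambda'$ is obtained from $\Lambda$ by attaching finitely many cells, of any dimensions, then $\pi_0\Lambda$ is not the initial exponential clone under $\Lambda'$.*

*Proof.* (1) The fundamental groupoid functor preserves finite products, so the fundamental groupoids of $\Lambda$ form a clone in groupoids. Divide each of them by the normal subgroupoid generated by the closed edge paths of length at most $n$.

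Simplicial maps preserve these normal subgroupoids. Substitution is a simplicial map in each argument when the others are fixed at vertices, so it descends to the quotients. Application, abstraction and the homotopy in the proof of Lemma 5.2(2) also descend. The nerves of the quotients therefore form a fibrant exponential clone $R_n$, with a morphism $\Lambda\to R_n$.

By Thm. 6.1(1), the quotient does not change the component of $\Omega_{n+1}$.

(2) By initiality of $\Lambda$, such a morphism would make $\Lambda\to R_n$ factor through $\pi_0\Lambda$ up to homotopy. All loops of $\Lambda$ would then become trivial in $R_n$, contradicting (1).

(3) Let $R_\infty=\operatorname{colim}_nR_n$. Its groupoids have trivial automorphism groups, so $R_\infty\to\pi_0\Lambda$ is a trivial fibration. Any morphism $\Lambda'\to\pi_0\Lambda$ under $\Lambda$ therefore lifts to $R_\infty$ under $\Lambda$.

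Only finitely many cells were attached, so the lift factors through some $R_n$. This makes $R_n$ an exponential clone under $\Lambda'$. If $\pi_0\Lambda$ were initial among these, it would map to $R_n$, contradicting (2). ∎

In particular, the initiality theorem of [HM] fails as soon as sets are replaced by groupoids. By Thm. 4.6, the object that replaces it for groupoids remains initial among all spaces.

## 7 Conclusions & Future Work

For an orthogonal language, the initial representation in spaces is described by terms, reductions and permutations of reductions, with no homotopy in higher dimensions. Loops occur only at terms without a normal form. In the untyped extensional calculus they do occur, and they cannot be generated by loops of bounded length.

Three questions remain. First, we do not know which torsion-free groups occur as fundamental groups of lambda terms. Second, our proof does not cover surjective pairing, extensional sums or patterns violating (O3). Third, the arguments are classical and have not been formalized. A proof inside homotopy type theory would require an internal treatment of coherent clones.
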